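\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\renewcommand{\epsilon}{\varepsilon}

\title{Complexity of Deep Networks Near a Gaussian Initialization:\\
The Rate of Linear Models at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural networks whose weight matrices stay within a bounded Frobenius distance of a Gaussian initialization, in the scaling where this distance lets every neuron move by a constant amount.
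Such a network is a vector-valued linear predictor followed by a Lipschitz function, and for general predictors of this form the sample complexity grows linearly with the width.
We show that these networks instead have the sample complexity of a linear model.
For every fixed depth and radius, and for a class of analytic activations that includes tanh, sigmoid, softplus, GELU and SiLU, the expected Rademacher complexity on $n$ points is $\widetilde O(1/\sqrt n)$.
The bound holds at every width and input dimension and depends on neither, even logarithmically.
The rate is optimal up to logarithmic factors in $n$.
\citet{NK19} proved this rate for linear activations and asked about nonlinear ones.
Our proof writes a trained network, up to a negligible error, as an average of networks whose weights are nearly Gaussian. It then shows that Gaussian networks compute simple functions with overwhelming probability.
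\end{abstract}

\section{Introduction}

A vector-valued predictor is a function
\[
x\ \mapsto\ \ell(Wx),
\]
where $W\in\R^{k\times m}$ ranges over a Frobenius ball around a reference matrix and $\ell:\R^k\to\R$ is Lipschitz.
The motivating example is a neural network. There $W$ is the first layer, the reference matrix is its value at initialization, $k$ is the width, and $\ell$ consists of the remaining layers.

When $k=1$ this is a linear model, and $O(1/\epsilon^2)$ examples suffice for accuracy $\epsilon$ \citep{BM02}.
In general $O(k/\epsilon^2)$ examples suffice \citep{Maurer16}.
Strengthening a result of \citet{MS23}, \citet{SK24} showed that empirical risk minimization (ERM) can require this many, up to logarithmic factors, even for convex $\ell$.
Their function $\ell$ is a maximum of exponentially many linear pieces, designed together with the reference matrix.
It remains to decide where actual networks lie between $1/\epsilon^2$ and $k/\epsilon^2$.

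\citet{NK19} gave this problem a precise form.
They observed that the distance of a trained network from its random initialization barely grows with the width.
They proved that deep \emph{linear} networks within bounded distance of a Gaussian initialization have Rademacher complexity $\widetilde O(1/\sqrt n)$, and asked whether the theorem extends to nonlinear networks.
For one hidden layer it does \citep{DG24}.
For two or more hidden layers, the bounds of order $n^{-1/2}$ that we know of carry a power of the width.

\subsection{Our contributions}

We prove the extension, at every fixed depth, for analytic activations.

\begin{enumerate}[label=(\roman*)]
\item
Consider networks with $L$ hidden layers of width $k$, each within Frobenius distance $R$ of a Gaussian initialization. We show that their expected Rademacher complexity is at most
\[
\frac{\big(\beta L(2+R)\log n\big)^{O(L^2)}}{\sqrt n},
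\]
where $\beta$ depends only on the activation (Theorem~\ref{thm:main}).
All layers are trained, and no relation between $k$, $n$ and the input dimension is assumed.
For fixed $L$ and $R$, every ERM in this class therefore learns from $\widetilde O(1/\epsilon^2)$ examples.

\item
The main step is a structure theorem for random networks (Theorem~\ref{thm:random}).
Outside an event of probability $e^{-kM}$, the function computed by a suitable Gaussian network lies in a fixed class whose complexity on any $k$ of the points is polynomial in $M$ and independent of $k$.
This failure probability is small enough to survive the dependence of the trained weights on both the initialization and the labels.
\end{enumerate}

The result has three limitations.
First, we do not obtain the rate $n^{-1/2}$ for ReLU, the activation used by Nagarajan and Kolter. For activations of finite smoothness our exponent approaches $1/2$ only as the smoothness grows (Corollary~\ref{cor:smooth}).
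Second, the data distribution is fixed before the initialization is drawn, as in their formulation.
Third, our exponent is $O(L^2)$, while for linear networks it is $O(L)$.

\subsection{Additional related work}

\paragraph{Arbitrary reference matrices.}
For our class, the spectrally-normalized bounds of \citet{BFT17} and \citet{NBS18} give $\widetilde O(\sqrt{k/n})$.
The closest earlier work is \citet{DG19}, who use essentially the same derivative condition on the activation and the same scaling of the hidden layers.
For bounded Lipschitz losses they obtain sample complexity $\widetilde O(kR^2/\epsilon^2)$, with an output that is $\sqrt k$ times ours.
In our normalization this is sharp at accuracies $k^{-1/2}$ and finer, but it gives no guarantee when $n<k$.
Networks with one hidden layer are treated by \citet{MS23}, \citet{DG24} and \citet{LX26}.

\paragraph{Distance from the origin.}
Width-independent bounds for deep networks are known when the Frobenius norms of the weights themselves are bounded \citep{GRS18,Shamir26}.
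These norms are of order $\sqrt k$ at a Gaussian initialization.
The recent bound of \citet{Shamir26} has rate $n^{-1/4}$, and he notes that its proof does not readily extend to a nonzero reference matrix.

\paragraph{The kernel regime.}
Analyses based on the neural tangent kernel \citep{JGH18,CG19} work, in our normalization, at a radius that tends to zero with the width. The network is then close to its linearization.
A constant radius is the feature learning regime of \citet{YH21}, where linearization fails.

\paragraph{Techniques.}
The estimator in Section~\ref{sec:transform}, a Taylor series evaluated on independent noisy copies of a layer, is due to \citet{DG19}.
We replace their sketches by Gaussian noise and add a cutoff.
Adding noise to the weights and changing measure is the basic device of PAC-Bayes bounds \citep{McA99,DR17,NBS18}.
Applied directly, these two ideas cost a factor $\sqrt k$.
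The new part of our argument is Section~\ref{sec:random}, which removes that factor.

\section{Problem Setup and Basic Definitions}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L_q}=(\E|X|^q)^{1/q}$.
The letter $C$ denotes an absolute constant that may change between occurrences.
Throughout, $n\ge3$, the points $x_1,\dots,x_n\in\R^m$ are fixed and have norm at most $1$, and $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

\paragraph{Activations.}
For $\beta\ge1$, a smooth function $\phi:\R\to\R$ is \emph{$\beta$-regular} if
\[
\|\phi^{(p)}\|_\infty\le\beta^p\,p!\quad\text{for all }p\ge1,
\qquad\text{and}\qquad
\|\phi-\phi_\infty\|_\infty\le\beta
\]
for some positively homogeneous $\phi_\infty$.
Note that $\phi_\infty(z)=\lim_{\rho\to\infty}\phi(\rho z)/\rho$ is $\beta$-Lipschitz.
By Cauchy's estimates, the first condition holds for some $\beta$ whenever $\phi'$ extends to a bounded holomorphic function on a strip around $\R$.
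So tanh, sigmoid and erf are regular with $\phi_\infty=0$, and softplus, GELU and SiLU are regular with $\phi_\infty(z)=\max\{z,0\}$.

\paragraph{Networks near initialization.}
Given $W_1\in\R^{k\times m}$, $W_2,\dots,W_L\in\R^{k\times k}$ and $v\in\R^k$, define
\[
h^0(x)=x,\qquad
h^l(x)=\tfrac1{\sqrt k}\,\phi\big(\sqrt k\,W_l\,h^{l-1}(x)\big),\qquad
N_{W,v}(x)=\ip{v}{h^L(x)},
\]
with $\phi$ applied coordinatewise.
The initialization $G=(G_1,\dots,G_L)$ has independent centered Gaussian entries of variance $1/k$.
This is the usual scaling, in which the input to each neuron is of order one.
For $R\ge0$ let
\[
\Net(G,R)=\big\{N_{W,v}:\ \|W_l-G_l\|_F\le R\text{ for all }l,\ \ \|v\|\le1\big\},
\qquad
\Rad_n=\E_{G,\sigma}\sup_{N\in\Net(G,R)}\frac1n\sum_{i=1}^n\sigma_iN(x_i).
\]

\paragraph{Standard tools.}
We use the following facts.
\begin{enumerate}[label=(T\arabic*)]
\item \label{T:gauss}
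Let $g$ be a standard Gaussian vector.
If $F$ is $1$-Lipschitz, then $F(g)>\E F(g)+t$ with probability at most $e^{-t^2/2}$.
If $F$ is $C^1$ with a gradient of polynomial growth, then for $q\ge2$ we have $\|F-\E F\|_{L_q}\le2\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_{L_q}$ \citep{Pisier86}.
Also $\E\|G_l\|\le2$ for $l\ge2$.

\item \label{T:contr}
If $\varphi$ is $c$-Lipschitz and $\varphi(0)=0$, then $\E\sup_{u\in\U}|\sum_i\sigma_i\varphi(u_i)|\le2c\,\E\sup_{u\in\U}|\sum_i\sigma_iu_i|$ \citep[Theorem~4.12]{LT91}.

\item \label{T:dudley}
Give $\R^t$ the norm $\|\cdot\|/\sqrt t$.
Suppose $\U\subseteq\R^t$ lies in the ball of radius $K$ and has a $\delta$-cover of size $\exp(K^2/\delta^2)$ for all $\delta\in[K/\sqrt t,K]$.
Then $\E\sup_{u\in\U}|\sum_i\sigma_iu_i|\le CK\sqrt t\log(et)$ \citep{Dudley67}.

\item \label{T:fat}
A set $\U\subseteq[-1,1]^n$ \emph{shatters} $T\subseteq[n]$ with margin $\gamma$ if there is $a\in\R^T$ such that for every sign vector $\sigma$, some $u\in\U$ has $\sigma_i(u_i-a_i)\ge\gamma$ for all $i\in T$.
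Let $0<\delta\le1$. If no set of more than $d$ coordinates is shattered with margin $\delta/8$, then $\U$ has a $\delta$-cover in $\ell_\infty$ of size $\exp(C(d+1)\log^2(en/\delta))$ (\citealp{ABCH97}; \citealp[Theorem~12.8]{AB99}).
\end{enumerate}

\paragraph{Small sets.}
We call $\U\subseteq\R^n$ \emph{$K$-small} if
\[
\E_\sigma\sup_{u\in\U}\Big|\sum_{i\in T}\sigma_iu_i\Big|\le K\sqrt{|T|}
\qquad\text{for every }T\subseteq[n]\text{ with }|T|\le k .
\]
Such a set lies in $[-K,K]^n$.
Its convex symmetric hull is also $K$-small, so we always take small sets to be convex and symmetric.
We write $\U|_T$ for the restriction of $\U$ to the coordinates in $T$.

\begin{lemma}\label{lem:cover}
Let $\U$ be $K$-small, $T\subseteq[n]$ and $0<\delta\le1$.
If $|T|\le k$ or $\delta>8/\sqrt k$, then $\U|_T$ has a $K\delta$-cover in $\ell_\infty$ of size at most $\exp(C\delta^{-2}\log^2(en/\delta))$.
\end{lemma}

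\begin{proof}
Suppose $\U/K$ shatters $T'\subseteq T$ with margin $\delta/8$, and $|T'|\le k$.
Then $\delta|T'|/8\le\sqrt{|T'|}$, so $|T'|\le64/\delta^2$.
When $\delta>8/\sqrt k$ this rules out shattered sets of size $k$, and hence all larger ones.
Now apply \ref{T:fat}.
\end{proof}

\section{Sample Complexity Near a Gaussian Initialization}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\phi$ be $\beta$-regular and put $\Lambda=\beta L(2+R)\log n$.
For all $k,m,L\ge1$, $R\ge0$, $n\ge3$ and all points $x_1,\dots,x_n$ in the unit ball of $\R^m$,
\[
\Rad_n\le\frac{\Lambda^{CL^2}}{\sqrt n}.
\]
\end{theorem}

The rate cannot be improved beyond the logarithms.
Already for $W=G$, the supremum over $v$ and the Khintchine--Kahane inequality give $\Rad_n\ge\E\big(\frac1n\sum_i\|h^L(x_i)\|^2\big)^{1/2}/\sqrt{2n}$.
The next two consequences are proved in Appendix~\ref{app:main}.

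\begin{corollary}\label{cor:erm}
Let $\phi$ be $\beta$-regular.
Let $\mathcal D$ be a distribution of pairs $(x,y)$ with $\|x\|\le1$, and let the loss $\ell(\cdot,y)$ be $1$-Lipschitz with $\ell(0,y)$ bounded.
Write $\mathcal L$ for the population risk, and $\wh{\mathcal L}$ for the empirical risk on $n$ i.i.d.\ examples drawn independently of $G$.
Then
\[
\E\sup_{N\in\Net(G,R)}\big(\mathcal L(N)-\wh{\mathcal L}(N)\big)\le\Lambda^{CL^2}/\sqrt n,
\]
and the same bound holds for the expected excess risk of every ERM over $\Net(G,R)$.
\end{corollary}

\begin{corollary}\label{cor:smooth}
Suppose only that $\phi$ and $\phi^{(r-1)}$ are Lipschitz for some integer $r\ge1$, and that $\phi$ is within bounded distance of a positively homogeneous function.
Then
\[
\Rad_n\le C_{\phi,r,L,R}\,(\log n)^{CL^2}\,n^{-r/(2r+CL^2)}.
\]
If this assumption holds for all $r$, then $\Rad_n\le n^{-1/2+o(1)}$, uniformly in $k$ and $m$.
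\end{corollary}

We now outline the proof of Theorem~\ref{thm:main}.
One would like to use the fact that the rows of $G_{l+1}$ are independent of the features $h^l$ they act on.
This fails after training, because the lower layers are chosen with knowledge of $G_{l+1}$.
A cover of the weights at accuracy $\delta$ has about $\exp(kR^2/\delta^2)$ elements, so a union bound costs $R^2/\delta^2$ nats per neuron.
At the required accuracy $\delta=n^{-1/2}$ this is too expensive.

We therefore replace an accurate description of the weights by an unbiased one.
Section~\ref{sec:transform} builds a network $\wh N$ from polylogarithmically many noisy copies of the trained weights, so that $\E\wh N\approx N$.
The noise hides the training almost completely: any event of probability $e^{-kM}$ for purely Gaussian weights remains unlikely, where $M$ is only polylogarithmic.

Section~\ref{sec:random} then studies Gaussian weights at probability $e^{-kM}$.
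If the features entering a layer are simple, the correlation of one Gaussian neuron with random signs is subgaussian at the scale of a linear model.
A layer has $k$ independent neurons, so we can afford a union bound over all labelings of all sets of at most $k$ points.
This shows that the features leaving the layer are simple too, and it controls $\wh N$ down to accuracy about $k^{-1/2}$.
What remains has size about $k^{-1/2}$ and carries about $kM$ nats of information on the labels, so the width cancels.

\section{Transformation from Trained Networks to Random Networks}\label{sec:transform}

\subsection{The transformation}

Let $P=\lceil\log_2n\rceil$, so that $2\le P\le n-1$.
Fix a smooth compactly supported $\chi_0:\R\to[-2,2]$ that is the identity on $[-1,1]$, and let $\chi(z)=\chi_0(4\beta z)/(4\beta)$.
Define $\psi:\R^{P+1}\to\R$ by
\[
\psi(z_0,\dots,z_P)=\sum_{p=0}^P\frac{\phi^{(p)}(z_0)}{p!}\prod_{a=1}^p\chi(z_a-z_0).
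\]
For $p\ge1$, the $p$th term is the product of $\phi^{(p)}/(p!\beta^p)$, which is bounded by $1$, and $p$ factors $\beta\chi$, each bounded by $1/2$.
By the product rule, its partial derivatives of order at most three are bounded by $C\beta^3(p+3)^62^{-p}$.
Summing over $p$ gives
\begin{equation}\label{eq:psi}
|\psi(z)-\phi(z_0)|\le1,
\qquad
|\partial^\alpha\psi(z)|\le C\beta^3\quad\text{for }1\le|\alpha|\le3 .
\end{equation}

Given $N=N_{W,v}\in\Net(G,R)$ and a noise level $\tau\in(0,1]$, we construct the \emph{replica network} $\wh N$.
\begin{enumerate}[label=(\roman*)]
\item
Take a tree whose root is at level $L$, whose leaves are at level $0$, and whose internal nodes have $P+1$ children each.
For every non-root node $c$ at level $l-1$, draw an independent matrix $Z_c$ distributed as $G_l$.
Draw also an independent centered Gaussian vector $Z_*\in\R^k$ with covariance $I/k$.

\item
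At the leaves put $\wh h_c(x)=x$.
For a node $u$ at level $l\ge1$ with children $c_0,\dots,c_P$, put
\[
\wh z_{c_a}(x)=\sqrt k\,(W_l+\tau Z_{c_a})\,\wh h_{c_a}(x),
\qquad
\wh h_u(x)=\tfrac1{\sqrt k}\,\psi\big(\wh z_{c_0}(x),\dots,\wh z_{c_P}(x)\big),
\]
with $\psi$ applied separately to each of the $k$ coordinates.

\item
Output $\wh N(x)=\ip{\wh v}{\wh h_{\rm root}(x)}$, where $\wh v=v+Z_*$.
\end{enumerate}

We first record some crude bounds.
Let $\zeta_G$ be one plus the largest of the numbers $\|G_1x_i\|$ and $\|G_l\|$, $l\ge2$.
Let $\zeta_Z$ be one plus the largest of $\|Z_*\|$, the numbers $\|Z_cx_i\|$ for leaves $c$, and the numbers $\|Z_c\|$ for the other non-root nodes.
Each maximum is over at most $n^{CL}$ variables, and each variable is a $1$-Lipschitz function of a standard Gaussian vector with mean at most $2$.
By \ref{T:gauss}, for $\zeta\in\{\zeta_G,\zeta_Z\}$ and $\zeta_0=C\sqrt{L\log n}$,
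\begin{equation}\label{eq:zeta}
\Pr(\zeta>\zeta_0)\le1/n,
\qquad
\|\zeta\|_{L_q}\le C\sqrt{L\log n+q}.
\end{equation}
Since $|\phi(z_0)|$ and $|\psi(z)|$ are at most $2\beta+\beta|z_0|$, induction on the level gives
\begin{equation}\label{eq:norm}
\|h^l(x_i)\|,\ \|\wh h_u(x_i)\|\le\big(3\beta(R+\zeta_G+\zeta_Z)\big)^l
\qquad\text{for }u\text{ at level }l .
\end{equation}
As $\Lambda>2$, absolute constants can be absorbed into powers of $\Lambda$.

\begin{lemma}\label{lem:unbiased}
There is an absolute constant $C_1$ such that the following holds with $\tau=\Lambda^{-C_1L}$.
If $\zeta_G\le\zeta_0$, then $|\E_Z\wh N(x_i)-N(x_i)|\le\Lambda^{CL}/n$ for every $N\in\Net(G,R)$ and every $i$.
\end{lemma}

\begin{proof}
Fix $G$, $N$ and $x=x_i$, and let $s=R+\zeta_0$.
We first show that each neuron receives little noise.
Let $J_c$ be the spectral norm of the Jacobian of $\wh z_c$ with respect to the standard Gaussian vector formed by all the matrices $\sqrt kZ_{c'}$.
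For a leaf, $J_c\le\tau$.
For any other non-root node $u$, with children $c_0,\dots,c_P$, the chain rule and \eqref{eq:psi} give
\[
J_u\le\tau\|\wh h_u\|+C\beta^3(s+\zeta_Z)\sum_aJ_{c_a}.
\]
With \eqref{eq:norm} this yields $J_c\le\tau\,(C\beta^3P(s+\zeta_Z))^L$ for all $c$.
By \ref{T:gauss} and \eqref{eq:zeta}, every coordinate $z$ of every $\wh z_c$ satisfies
\begin{equation}\label{eq:noise}
\|z-\E z\|_{L_{2P}}\le\tau\Lambda^{CL}\le\frac1{32\beta},
\end{equation}
where the last inequality is our choice of $C_1$.

Now fix an internal node $u$ and a coordinate $j$, and let $z_a$ be the $j$th coordinate of $\wh z_{c_a}$.
Different children use disjoint noise, so $z_0,\dots,z_P$ are i.i.d. Call their mean $\mu$.
Let $\psi^\circ$ be $\psi$ with $\chi$ replaced by the identity. Then
\[
\E[\psi^\circ(z)\mid z_0]=\sum_{p=0}^P\frac{\phi^{(p)}(z_0)}{p!}(\mu-z_0)^p .
\]
By Taylor's theorem this is within $(\beta|\mu-z_0|)^{P+1}$ of $\phi(\mu)$.
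Hence $|\E\psi^\circ(z)-\phi(\mu)|\le2^{-P}$ by \eqref{eq:noise}.

Next, $\psi(z)=\psi^\circ(z)$ unless $|z_a-z_0|>1/(4\beta)$ for some $a$.
Since $\|z_a-z_0\|_{L_{2P}}\le1/(16\beta)$, this event has probability at most $P\,16^{-P}\le4^{-P}$.
H\"older's inequality gives $\|\psi(z)-\psi^\circ(z)\|_{L_2}\le\sum_{p\ge1}(2^{-p}+16^{-p})\le2$.
By Cauchy--Schwarz,
\[
|\E\psi(z)-\phi(\mu)|\le3\cdot2^{-P}\le3/n .
\]

Finally, let $\bar h^l$ be the common mean of $\wh h_u$ over the nodes at level $l$.
Each $Z_c$ is centered and independent of $\wh h_c$, so $\E\wh z_c=\sqrt kW_l\bar h^{l-1}$ for $c$ at level $l-1$.
We have thus shown that $\|\bar h^l-k^{-1/2}\phi(\sqrt kW_l\bar h^{l-1})\|\le3/n$.
Since $\bar h^0=h^0$ and $\|W_l\|\le s$ for $l\ge2$, we get $\|\bar h^l-h^l\|\le\beta s\|\bar h^{l-1}-h^{l-1}\|+3/n$.
The lemma follows because $\E\wh N(x)=\ip{v}{\bar h^L}$.
\end{proof}

We fix this value of $\tau$ from now on.

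\subsection{Change of measure}

For a node $c$ at level $l-1$, let $Y_c=Z_c+(W_l-G_l)/\tau$.
Then $W_l+\tau Z_c=G_l+\tau Y_c$, so $\wh N$ is a fixed function of $(G,Y,\wh v)$.
Suppose $(W,v)$ is chosen in the class as a measurable function of $(G,\sigma)$, and let $\PP$ be the resulting law of $(\sigma,G,Y,\wh v)$.
Let $\QQ$ be the law obtained from the choice $W=G$, $v=0$.
Under $\QQ$, the entries of $G$, $Y$ and $\wh v$ are independent centered Gaussians of variance $1/k$, independent of $\sigma$.

\begin{lemma}\label{lem:change}
Let $\mathcal I=1+2(P+1)^LR^2/\tau^2$, which is at most $\Lambda^{CL}$.
Every event $\mathcal A$ satisfies $\PP(\mathcal A)^2\le e^{k\mathcal I}\,\QQ(\mathcal A)$.
\end{lemma}

\begin{proof}
Given $(\sigma,G)$, the law of $(Y,\wh v)$ under $\PP$ is its law under $\QQ$ shifted by a vector $\theta$.
The tree has at most $2(P+1)^L$ nodes, so $\|\theta\|^2\le\mathcal I$.
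The likelihood ratio of such a shift has second moment $e^{k\|\theta\|^2}$ under $\QQ$.
Apply Cauchy--Schwarz.
\end{proof}

\section{Complexity of Random Networks}\label{sec:random}

In this section we prove the following structure theorem and deduce Theorem~\ref{thm:main} from it.

\begin{theorem}\label{thm:random}
Let $B\ge1$ and $M\ge L\log n$.
There is a deterministic $K$-small set $\U\subseteq\R^n$, with $K\le(2\beta BM)^{CL}$, such that the following holds with $\QQ$-probability at least $1-e^{-kM}$.
If $\|\wh v\|\le B$ and $\|\wh h_u(x_i)\|\le B$ for all $u$ and $i$, then $(\wh N(x_i))_{i\in[n]}\in\U$.
\end{theorem}

The proof is by induction on the level.
It tracks two kinds of functions of the input: linear functionals of the features, and inner products between two feature vectors at the same input.
The inductive step rests on a bound for a single neuron.

\subsection{A single Gaussian neuron}

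Fix $B,K\ge1$, an integer $p\ge1$, a $K$-small set $\U$, and a nonempty set $T\subseteq[n]$ of size $t\le k$.
A \emph{feature tuple} is a family $f=(f_i)_{i\in T}$ of $D\times p$ matrices, for any $D$, such that:
\begin{enumerate}[label=(F\arabic*)]
\item $\|f_i\|_F\le B$ for all $i\in T$;
\item \label{F:lin} whenever $\|b\|\le1$, each coordinate of $f_i^\top b$, as a function of $i$, belongs to $\U|_T$;
\item \label{F:gram} each entry of $f_i^\top f_i$, as a function of $i$, belongs to $\U|_T$.
\end{enumerate}
For $\Psi:\R^p\to\R$ and a standard Gaussian vector $g\in\R^D$, define
\[
F_{f,\sigma}(g)=\sum_{i\in T}\sigma_i\,\Psi(f_i^\top g).
\]
Norms $\|\cdot\|_{L_q}$ are taken over $g$ only.
We write $a\preceq b$ for $a\le(2pB\beta\log n)^Cb$.

\begin{lemma}\label{lem:neuron}
Suppose $\Psi$ is smooth, $|\Psi(0)|\le1$, and all partial derivatives of $\Psi$ of orders one to three are bounded by $1$.
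Then for every integer $q\in[2,2n]$,
\[
\E_\sigma\sup_f\|F_{f,\sigma}\|_{L_q}\preceq K\sqrt{qt},
\]
where the supremum is over all feature tuples.
\end{lemma}

The features may depend on the signs, and $\|g\|$ is about $\sqrt D$, so contraction alone would lose a factor $\sqrt D$.
We instead reveal $g$ along the principal directions of the features, in blocks of doubling size.
After $r$ directions, the revealed part of the neuron has complexity about $K\sqrt r$.
The next block acts on the features with strength only about $1/\sqrt r$, and the two factors cancel.

\begin{proof}
Conditions (F1)--(F3) and the law of $F=F_{f,\sigma}$ are unchanged if we rotate $\R^D$, or add or delete zero rows.
So we may assume that $D=pt$ and that $\sum_if_if_i^\top$ is diagonal with nonincreasing entries.
Its trace is at most $B^2t$. Hence every unit vector $b$ that vanishes on the first $r$ coordinates satisfies
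\begin{equation}\label{eq:tail}
\frac1t\sum_{i\in T}\|f_i^\top b\|^2\le\frac{B^2}r .
\end{equation}

Let $\Pi_r$ be the projection onto the first $r$ coordinates, with $\Pi_r=I$ for $r\ge D$.
For a positive semidefinite $p\times p$ matrix $S$, let $\bar\Psi(y,S)=\E\,\Psi(y+S^{1/2}\gamma)$, where $\gamma$ is standard Gaussian.
Then
\[
F_r(g):=\E[F\mid\Pi_rg]=\sum_{i\in T}\sigma_i\,\bar\Psi(y_{r,i},S_{r,i}),
\qquad
y_{r,i}=f_i^\top\Pi_rg,\quad S_{r,i}=f_i^\top(I-\Pi_r)f_i .
\]
Along a segment from $S$ to $S'$, Gaussian integration by parts shows that the derivative of $\bar\Psi$ is $\frac12\sum_{a,a'}(S'-S)_{aa'}\,\E\,\partial_a\partial_{a'}\Psi$.
The same applies to the first derivatives of $\Psi$.
Consequently $\bar\Psi$ and each $\partial_{y_a}\bar\Psi$ are $2p^2$-Lipschitz in $(y,S)$ for the entrywise maximum norm, and $|\partial_{y_a}\bar\Psi|\le1$.

Call $g$ \emph{$r$-typical} if $\|\Pi_rg\|\le5\sqrt{r\log n}$.
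By \ref{T:gauss}, this fails with probability at most $n^{-8r}$.

\medskip\noindent\emph{Step 1: covering the arguments of $\bar\Psi$.}
We claim that, over all $f$ and all $r$-typical $g$, the entries of $y_{r,i}$ and $S_{r,i}$ lie, as functions of $i$, in one $K_r$-small subset of $\R^T$, where $K_r\preceq K\sqrt r$.

For $y_{r,i}$ this follows from \ref{F:lin}.
For $S_{r,i}$, by \ref{F:gram} it suffices to treat $f_i^\top\Pi_rf_i$.
Let $\xi$ be a uniform sign vector in $\R^D$, and put $w_i^\pm=(f_i^\top\Pi_r\xi)_a\pm(f_i^\top\Pi_r\xi)_{a'}$. Then
\[
(f_i^\top\Pi_rf_i)_{aa'}=\tfrac14\,\E_\xi\big[(w_i^+)^2-(w_i^-)^2\big].
\]
Each $w_i^\pm$ is subgaussian with variance proxy $4B^2$.
So replacing $w^2$ by $\varphi(w)=\min\{w^2,c^2\}$, with $c=CB\sqrt{\log n}$, changes the right side by at most $CB^2/n$.
The set of all errors of this size is $CB^2$-small.
For every $\xi$ we have $w^\pm\in2\sqrt r\,\U|_T$, and $\varphi$ is $2c$-Lipschitz.
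By \ref{T:contr}, the functions $\varphi(w^\pm)$ lie in an $8cK\sqrt r$-small set, and so do their averages over $\xi$.
This proves the claim.

Apply Lemma~\ref{lem:cover} to each of the $p+p^2$ entries.
For every $\delta\ge K/\sqrt t$, it splits the pairs $(f,g)$ with $r$-typical $g$ into cells such that
\begin{equation}\label{eq:cells}
\log(\text{number of cells})\preceq K^2/\delta^2,
\quad\text{and within a cell each entry of }y_{r,i},S_{r,i}\text{ varies by at most }\delta\sqrt r .
\end{equation}

\noindent\emph{Step 2: the first block.}
Let $X_0(\sigma)$ be the supremum of $|F_q(g)|$ over all $f$ and all $q$-typical $g$.
The summands $\bar\Psi(y_{q,i},S_{q,i})$ have magnitude $\preceq\sqrt q$, and they vary by $\preceq\delta\sqrt q$ within a cell of \eqref{eq:cells}.
By \ref{T:dudley}, $\E X_0\preceq K\sqrt{qt}$.

\medskip\noindent\emph{Step 3: the later blocks.}
Consider all $f$, all $2r$-typical $g$, and all unit vectors $b$ supported on the coordinates in $(r,2r]$.
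Let $X_r(\sigma)$ be the supremum over these triples of
\[
|\ip{\nabla F_{2r}(g)}{b}|=\Big|\sum_{i\in T}\sigma_iw_i\Big|,
\qquad
w_i=\ip{\nabla_y\bar\Psi(y_{2r,i},S_{2r,i})}{f_i^\top b}.
\]
Take the cells of \eqref{eq:cells} for $2r$.
Using \ref{F:lin} and Lemma~\ref{lem:cover}, refine them so that each coordinate of $f_i^\top b$ also varies by at most $\delta$.
The logarithm of the number of cells is still $\preceq K^2/\delta^2$.
If $w$ and $w'$ come from triples $(f,g,b)$ and $(f',g',b')$ in the same cell, then
\[
|w_i-w_i'|\preceq\delta+\delta\sqrt r\,\|f_i^\top b\| .
\]
By \eqref{eq:tail}, this gives $\|w-w'\|/\sqrt t\preceq\delta$.
Also $|w_i|\preceq1$.
So \ref{T:dudley} yields $\E X_r\preceq K\sqrt t$, with no dependence on $r$.

\medskip\noindent\emph{Step 4: summing the blocks.}
Write $F=F_q+\sum_r(F_{2r}-F_r)$, where $r$ runs over the numbers $q,2q,4q,\dots$ that are smaller than $D$.
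There are at most $\log_2(pt)$ of them.
For $r\ge q$, the indicator that $g$ is not $r$-typical has $L_{2q}$ norm at most $n^{-4}$.
We also have the crude bounds $\|F_q\|_{L_{2q}}\preceq n\sqrt q$ and $\|\nabla F_{2r}(g)\|\preceq n$.
The first gives $\|F_q\|_{L_q}\preceq X_0+\sqrt q$.
Using the second, and applying \ref{T:gauss} to the coordinates in $(r,2r]$ conditionally on $\Pi_rg$, we get $\|F_{2r}-F_r\|_{L_q}\preceq\sqrt q\,(X_r+1)$.
These bounds hold for all $f$ at once.
Summing them and taking the expectation over $\sigma$ completes the proof.
\end{proof}

We need the lemma for all $q$ simultaneously, and for two particular functions.
For $d\in\{1,2\}$ take $p=d(P+1)$, and let $\Psi(z)=\psi(z)$ if $d=1$ and $\Psi(z,z')=\psi(z)\psi(z')$ if $d=2$. Define
\[
\Gamma_d(T,\sigma)=\sup_f\ \sup_{q\ge2}\ q^{-d/2}\,\|F_{f,\sigma}\|_{L_q}.
\]

\begin{lemma}\label{lem:orlicz}
For $d\in\{1,2\}$ we have $\E_\sigma\Gamma_d(T,\sigma)\preceq K\sqrt t$.
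\end{lemma}

This follows from Lemma~\ref{lem:neuron} by truncation; the proof is in Appendix~\ref{app:random}.

\subsection{From neurons to networks}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We construct deterministic $K_l$-small sets $\U_l$ for $l=0,\dots,L$.
Call level $l$ \emph{bounded} if $\|\wh h_u(x_i)\|\le B$ for all its nodes $u$ and all $i$.
Call it \emph{simple} if for all its nodes $u,u'$ and all $\|b\|\le1$,
\[
\big(\ip{b}{\wh h_u(x_i)}\big)_{i\in[n]}\in\U_l
\qquad\text{and}\qquad
\big(\ip{\wh h_u(x_i)}{\wh h_{u'}(x_i)}\big)_{i\in[n]}\in\U_l .
\]
Let $\U_0$ be the convex symmetric hull of $(\|x_i\|^2)_i$ and the vectors $(\ip b{x_i})_i$ with $\|b\|\le1$.
It is $2$-small, and level $0$ is always simple.

Given $\U_l$, define $\Gamma_1$ and $\Gamma_2$ as above, with $2\U_l$ in place of $\U$ and $2B\sqrt{P+1}$ in place of $B$.
For an absolute constant $C_2$ chosen below, let
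\[
\U_{l+1}=\Big\{w\in\R^n:\ \Big|\sum_{i\in T}\sigma_iw_i\Big|\le C_2M\,(\Gamma_1+\Gamma_2)(T,\sigma)\ \text{ whenever }1\le|T|\le k,\ \sigma\in\{\pm1\}^T\Big\}.
\]
By Lemma~\ref{lem:orlicz}, this set is $K_{l+1}$-small with $K_{l+1}=(2\beta BM)^CK_l$.

Condition on the weights of layers $1,\dots,l$, and suppose that level $l$ is bounded and simple.
Fix $T$, $\sigma$, and nodes $u,u'$ at level $l+1$.
Let $g_j$ be the concatenation of the $j$th rows of $\sqrt kG_{l+1}$ and of the matrices $\sqrt kY_c$ for $c$ at level $l$.
Under $\QQ$, the vectors $g_1,\dots,g_k$ are independent standard Gaussians.

For a node $c$ at level $l$, the $j$th coordinate of $\wh z_c(x_i)$ is $\ip{g_j}{f_{i,c}}$.
Here $f_{i,c}$ equals $\wh h_c(x_i)$ in the block of $G_{l+1}$, equals $\tau\wh h_c(x_i)$ in the block of $Y_c$, and is zero elsewhere.
If $b_G$ and $b_c$ are the corresponding blocks of a vector $b$, then
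\[
\ip b{f_{i,c}}=\ip{b_G+\tau b_c}{\wh h_c(x_i)},
\qquad
\ip{f_{i,c}}{f_{i,c'}}=(1+\tau^2\mathbf 1_{c=c'})\,\ip{\wh h_c(x_i)}{\wh h_{c'}(x_i)}.
\]
So the columns $f_{i,c}$, taken over the children of $u$, form a feature tuple $f$ for $d=1$.
Appending the columns for the children of $u'$ gives a feature tuple $f'$ for $d=2$.
By the definition of the replica network,
\begin{equation}\label{eq:layer}
\Big\|\sum_{i\in T}\sigma_i\wh h_u(x_i)\Big\|^2=\frac1k\sum_{j=1}^kF_{f,\sigma}(g_j)^2,
\qquad
\sum_{i\in T}\sigma_i\ip{\wh h_u(x_i)}{\wh h_{u'}(x_i)}=\frac1k\sum_{j=1}^kF_{f',\sigma}(g_j).
\end{equation}
In both cases $\|F\|_{L_q}\le q^{d/2}\Gamma_d$ for all $q\ge2$.
If $\Gamma_d=0$ then $F$ vanishes.
Otherwise, expanding the exponential gives $\E\exp\big((|F|/C\Gamma_d)^{2/d}\big)\le2$.
By independence and Markov's inequality,
\[
\frac1k\sum_{j=1}^k|F(g_j)|^{2/d}\le10M\,(C\Gamma_d)^{2/d}
\]
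except with probability $2^ke^{-10kM}$.
If this inequality holds for all $T,\sigma,u,u',d$, and $C_2$ is large enough, then \eqref{eq:layer} shows that level $l+1$ is simple.

There are at most $(2n+1)^k\le n^{2k}$ pairs $(T,\sigma)$, and at most $2Ln^{2L}$ choices of $(l,u,u',d)$.
Since $M\ge L\log n$, the total failure probability is at most $2Ln^{2L+2k}2^ke^{-10kM}\le e^{-kM}$.
Outside the failure event, if all levels are bounded then all levels are simple.
The theorem follows with $\U=B\,\U_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $N=N_{W,v}$, measurably in $(G,\sigma)$, to attain the supremum in the definition of $\Rad_n$. Let $\wh N$ be its replica network.
Take $\U$ from Theorem~\ref{thm:random} with
\[
B=\big(3\beta(R+2\zeta_0)\big)^L,
\qquad
M=\mathcal I+3L\log n .
\]
Both numbers are at most $\Lambda^{CL}$, so $K\le\Lambda^{CL^2}$.

We first find a deterministic map $\pi:\U\to\R^n$ such that
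\begin{equation}\label{eq:split}
\|u-\pi(u)\|_\infty\le\frac{16K}{\sqrt k}
\qquad\text{and}\qquad
\E_\sigma\Xi(\sigma)\le CK\sqrt n\log^2n,
\quad\text{where }\Xi(\sigma)=\sup_{u\in\U}|\ip\sigma{\pi(u)}| .
\end{equation}
If $k\ge n$, the identity map works, by the definition of a small set.
Otherwise let $J$ be the largest integer $j\ge0$ with $2^{-j}>8/\sqrt k$, or $J=0$ if there is none.
Put $\pi_0=0$. For $1\le j\le J$, let $\pi_j(u)$ be a nearest point to $u$ in the $K2^{-j}$-cover given by Lemma~\ref{lem:cover}.
The difference $\pi_j(u)-\pi_{j-1}(u)$ has entries of magnitude at most $3K2^{-j}$ and takes at most $\exp(C4^j\log^2n)$ values.
Its largest correlation with $\sigma$ therefore has expectation at most $CK\sqrt n\log n$.
Since $J\le\log_2n$ and $2^{-J}\le16/\sqrt k$, the map $\pi=\pi_J$ satisfies \eqref{eq:split}.

Let $\wh u=(\wh N(x_i))_{i\in[n]}$.
Put $\Delta=\wh u-\pi(\wh u)$ if $\wh u\in\U$, and $\Delta=0$ otherwise.
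This vector is a function of $(G,Y,\wh v)$, so under $\QQ$ it is independent of $\sigma$.
By Hoeffding's inequality and \eqref{eq:split},
\[
\QQ\big(\ip\sigma\Delta>16K\sqrt{2Mn}\big)\le e^{-kM}.
\]
The union of this event and the exceptional event of Theorem~\ref{thm:random} has $\QQ$-probability at most $2e^{-kM}$.
By Lemma~\ref{lem:change}, its $\PP$-probability is at most $\sqrt{2n^{-3}}\le1/n$.

Let $\mathcal E$ be the event that neither of these occurs and that $\zeta_G,\zeta_Z\le\zeta_0$.
By \eqref{eq:zeta}, it has probability at least $1-3/n$.
On $\mathcal E$ we have $\|\wh v\|\le\zeta_0\le B$, and all levels are bounded by \eqref{eq:norm}. Hence $\wh u\in\U$, and
\[
\ip\sigma{\wh u}\le\Xi(\sigma)+16K\sqrt{2Mn}.
\]

By \eqref{eq:zeta} and \eqref{eq:norm}, both $\sum_i\sigma_iN(x_i)$ and $\ip\sigma{\wh u}$ have $L_2$ norm at most $n\Lambda^{CL}$.
An event of probability at most $3/n$ thus contributes at most $\sqrt n\,\Lambda^{CL}$ to either expectation.
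Using this twice, and Lemma~\ref{lem:unbiased} in the first inequality, we obtain
\begin{align*}
n\Rad_n=\E\sum_i\sigma_iN(x_i)
&\le\E\big[\mathbf 1_{\zeta_G\le\zeta_0}\ip\sigma{\wh u}\big]+\sqrt n\,\Lambda^{CL}\\
&\le\E\,\Xi(\sigma)+16K\sqrt{2Mn}+\sqrt n\,\Lambda^{CL}
\ \le\ \Lambda^{CL^2}\sqrt n .\qedhere
\end{align*}
\end{proof}

\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Condition on $G$.
Symmetrization and contraction bound the expected supremum by twice the expected Rademacher complexity of $\Net(G,R)$ on the sample.
The sample is independent of $G$, so we may exchange the two expectations and apply Theorem~\ref{thm:main}.

For the second claim, let $N_S$ be an ERM and let $N^*$ minimize $\mathcal L$ over $\Net(G,R)$. Then
\[
\mathcal L(N_S)-\mathcal L(N^*)\le\big(\mathcal L(N_S)-\wh{\mathcal L}(N_S)\big)+\big(\wh{\mathcal L}(N^*)-\mathcal L(N^*)\big).
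\]
The last term has mean zero, because $N^*$ does not depend on the sample.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Here $C'$ denotes constants that depend only on $\phi,r,L,R$.
Fix a real Schwartz function $\kappa$ whose Fourier transform has compact support and equals $1$ near the origin.
For $b\ge1$, let $\phi_b$ be the convolution of $\phi$ with $b\kappa(b\,\cdot)$.
The function $\kappa$ has integral one and all its moments of positive order vanish, so Taylor's theorem gives $\|\phi-\phi_b\|_\infty\le C'b^{-r}$.
Bernstein's inequality for band-limited functions gives
\[
\|\phi_b^{(p)}\|_\infty\le\|\phi'\|_\infty\,b^{p-1}\|\kappa^{(p-1)}\|_{L_1(\R)}\le(C'b)^p .
\]
Hence $\phi_b$ is $C'b$-regular.

Replacing $\phi$ by $\phi_b$ introduces an error of norm at most $C'b^{-r}$ in each layer.
Each later layer multiplies this error by at most $\|\phi'\|_\infty(R+\zeta_G)$.
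By \eqref{eq:zeta} and Theorem~\ref{thm:main},
\[
\Rad_n\le C'(\log n)^{CL^2}\big(b^{-r}+b^{CL^2}/\sqrt n\big).
\]
Choose $b$ to make the two terms equal.
\end{proof}

\section{Proofs of Section~\ref{sec:random}}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:orlicz}]
As in the proof of Lemma~\ref{lem:neuron}, we may assume $D=pt$.

\medskip\noindent\emph{The range $q\le n$.}
By monotonicity of $L_q$ norms, it suffices to consider the $O(\log n)$ powers of two $q\in[2,2n]$ and to show for each of them that
\begin{equation}\label{eq:fixedq}
\E_\sigma\sup_f\|F_{f,\sigma}\|_{L_q}\preceq q^{d/2}K\sqrt t .
\end{equation}
For $d=1$, this is Lemma~\ref{lem:neuron} applied to $\psi/(C\beta^3)$, by \eqref{eq:psi}.

For $d=2$, fix a smooth $\omega:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
Let $\rho=4B\sqrt{q\log n}$ and $\psi_\rho(z)=\psi(z)\,\omega(z_0/\rho)$.
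By \eqref{eq:psi}, $|\psi_\rho|\le C\beta\rho$, and the partial derivatives of $\psi_\rho$ of orders one to three are bounded by $C\beta^3$.
So Lemma~\ref{lem:neuron} applies to $\psi_\rho(z)\psi_\rho(z')/(C\beta^6\rho)$.
Since $\rho\preceq\sqrt q$, this gives \eqref{eq:fixedq} for the truncated product.

The truncation affects the $i$th summand only if one of two centered Gaussians of variance at most $B^2$ exceeds $\rho$ in magnitude.
This has probability at most $4n^{-8q}$, and the summand has $L_{2q}$ norm $\preceq q$.
By Cauchy--Schwarz, the truncation changes $F_{f,\sigma}$ by $\preceq tqn^{-4}\le q$ in $L_q$, for every $f$ and $\sigma$.
This proves \eqref{eq:fixedq}.

\medskip\noindent\emph{The range $q>n$.}
Let $\Psi_\infty$ be $\phi_\infty(z_0)$ if $d=1$, and $\phi_\infty(z_0)\phi_\infty(z_0')$ if $d=2$.
Let $F^\infty$ be defined as $F_{f,\sigma}$, with $\Psi_\infty$ in place of $\Psi$.
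Since $|\psi(z)-\phi_\infty(z_0)|\le2\beta$ and $t\le q$,
\[
\|F_{f,\sigma}-F^\infty\|_{L_q}\preceq t\,q^{(d-1)/2}\le\sqrt t\,q^{d/2}.
\]
By homogeneity, $|F^\infty(g)|\le\|g\|^dX(\sigma)$, where
\[
X(\sigma)=\sup_f\ \sup_{\|b\|\le1}\Big|\sum_{i\in T}\sigma_i\Psi_\infty(f_i^\top b)\Big| .
\]
On the ball of radius $B$, both the magnitude and the Lipschitz constant of $\Psi_\infty$ are $\preceq1$.
So \ref{F:lin}, Lemma~\ref{lem:cover} and \ref{T:dudley} give $\E X\preceq K\sqrt t$.
Finally, $\big\|\,\|g\|^d\big\|_{L_q}\le(C(pt+q))^{d/2}\preceq q^{d/2}$.
Hence $q^{-d/2}\|F_{f,\sigma}\|_{L_q}\preceq X(\sigma)+\sqrt t$ for all $f$ and all $q>n$, and the lemma follows.
\end{proof}

\end{document}
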